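\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{Demographic Prisoner's Dilemma with a finite supply of places: exact thresholds for extinction and coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
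\newtheorem*{sketch}{Sketch of the proof}
\newtheorem*{notations}{Notations}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
We study Gibaud's particle system for the Demographic Prisoner's Dilemma on a finite torus, in which at most $K$ individuals ever live. Let $\bR$ be the Reward and $-\bS$ the Sucker payoff, and start with $k\geq1$ defectors and at least two cooperators. We prove that the cooperators die out almost surely if and only if $(K-k-1)\bR\leq\bS$. We also prove that the initial individuals all live forever with positive probability if and only if $(K-k-1)\bR>k\bS$. These criteria replace Gibaud's two sufficient conditions. When $K\to\infty$ with all other data fixed, the second probability is at least of order $(\log K)^{-k/\lceil w_0/\bS\rceil}$, where $w_0$ is the wealth of a newborn.

This lower bound remains true if the places of the dead are reused. For that variant we find the thresholds when the Temptation exceeds $K-2$ times the Punishment, or when migration is fast enough. In the remaining cases we locate them within an explicit factor.
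\end{abstract}

\tableofcontents

\section{Introduction}

Games played inside a population have served as models of evolution since \citet{MSP}, and \citet{NM} showed by simulation that space can protect cooperators in the prisoner's dilemma. In the Demographic Prisoner's Dilemma of \citet{Epstein}, selection acts through accumulated payoffs: individuals move and play, the rich reproduce, and the ruined die. \citet{G17} turned this agent-based model into the Markov process studied here.

\begin{notations}
We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$.
\end{notations}

The parameters are positive integers $m,K$, rates $d,v,b>0$, wealth levels $0<w_0<w_c$, and payoffs $\bT>\bR>0$ and $\bS>\bP>0$. The rules are the following.
\begin{enumerate}
\item Individuals perform independent simple random walks of rate $d$ on $(\Z/m\Z)^2$. Each has a positive wealth, and is a cooperator or a defector for life.
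\item Every pair of individuals on the same site plays at rate $v$.
\begin{itemize}
\item Two cooperators each gain $\bR$.
\item In a mixed pair, the defector gains $\bT$ and the cooperator loses $\bS$.
\item Of two defectors, one is chosen by a fair coin and loses $2\bP$.
\end{itemize}
\item An individual dies as soon as its wealth is nonpositive.
\item There are $K$ places, and each individual uses one. While some place is free, each individual with wealth above $w_c$ gives birth at rate $b$. The child has the site and the strategy of its parent, and receives $w_0$ out of the parent's wealth.
\end{enumerate}
In the formal definition of \citet[Section 2.1]{G17}, a child takes an index that has never been used, so a death does not free a place. We call this process the \emph{Spatial model}. The informal description in the introduction of that paper can also be read as limiting only the number of living individuals. We call the variant in which each death frees a place the \emph{Recycling model}, and we treat it as well.

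Epstein's conclusions rest on simulations, and \citet{DS} studied a reaction-diffusion approximation of his model. For a version without births, \citet{G16} proved convergence to a random matching model as $d\to\infty$, and then a mean field limit. To our knowledge, the only theorems on the long time behavior of the particle system are the two of \citet{G17}. They provide unspecified constants $\mu,\nu,\nu'$, depending on the parameters other than the payoffs, with the following properties. If $\mu\bR<\bS$ and there is a defector, the cooperators die out almost surely. If
\begin{equation}\label{eq:gibaud}
\nu(\bS+w_0)<\bR\qquad\text{and}\qquad \nu'(2\bP+w_0)<\bT,
\end{equation}
and there are at least two cooperators and one defector, then with positive probability no initial individual ever dies. The payoffs between these two regions were left open.

This article contributes:
\begin{itemize}
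\item necessary and sufficient conditions for both conclusions in the Spatial model, critical cases included, with the list of possible final populations;
\item a lower bound on the probability of coexistence which is only logarithmically small in $K$, in both models;
\item the thresholds of the Recycling model in two explicit regimes, and two-sided bounds on them for all parameters.
\end{itemize}

In the next two statements the process starts with $k\geq1$ defectors and at least two cooperators, and all other places are free.

\begin{thm*}
In the Spatial model,
\begin{align*}
\PP(\text{the cooperators die out})=1&\iff (K-k-1)\bR\leq\bS,\\
\PP(\text{no initial individual ever dies})>0&\iff (K-k-1)\bR>k\bS.
\end{align*}
\end{thm*}

\begin{thm*}
In either model, fix the initial individuals and all parameters except $K$. There is $a>0$ such that, whenever $(K-k-1)\bR>k\bS$,
\[
\PP(\text{no initial individual ever dies})\geq a\,(\log K)^{-k/\lceil w_0/\bS\rceil}.
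\]
\end{thm*}

So the phase diagram of the Spatial model does not depend on $m$, $d$, $v$, $b$, $w_0$, $w_c$, $\bT$ or $\bP$. The best constant $\mu$ is $K-2$. The two hypotheses \eqref{eq:gibaud} can be replaced by the single hypothesis $(K-2)\bS<\bR$, which is optimal if all initial configurations are to be covered. For a given initial population, \emph{every} payoff matrix allows coexistence once $K$ is large. For example, the simulations of \citet{G17} use $K=10^7$, $k=10$ and integers $\bR,\bS\leq100$. All the admissible payoffs among these are in the coexistence phase, including those for which extinction was observed.

Several tools are borrowed. The system without deaths, and the use of prescribed finite sequences of transitions, come from \citet{G17}. The averaged game rate $v/m^2$ appears in \citet{G16} in the limit $d\to\infty$. To use it at fixed $d$ we correct the wealth by a solution of a Poisson equation. This device and the resulting exponential bounds are classical for Markov modulated risk processes, see \citet{AA}. The second theorem is guided by the fact that the ratio of two Yule processes is decided by their early history \citep{AK}. A transient benefit of early fluctuations to cooperators was found, in another growing population, by \citet{MCF}. Here the main work is to control the deaths of newborns over a time of order $\log K$.

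Section \ref{sec:spatial} states the results on the Spatial model and sketches their proofs. Section \ref{sec:recycling} states those on the Recycling model. Complete proofs are in Sections \ref{sec:proofs} and \ref{sec:proofsrec}.

\section{Spatial Model}\label{sec:spatial}

\subsection{Model}

We build the process from independent random walks, coins and Poisson clocks. Each pair has a game clock of rate $v$ and each individual has a birth clock of rate $b$. A ring is ignored when the transition is not allowed.

Individual $i$ has position $X^i_t$ and wealth $Y^i_t$. We denote by $C_t$, $D_t$ and $U_t$ the numbers of living cooperators, living defectors and free places. A birth decreases $U$ by one. A death leaves $U$ unchanged in the Spatial model. We write $n=m^2$ for the number of sites.

The initial configuration $\sigma$ has $c$ cooperators, $k\geq1$ defectors and $U_0=K-c-k$. Its individuals are the \emph{founders}. A configuration of \citet{G17} that already contains dead individuals is covered by subtracting their number from $K$. A defector can only die in a game which another defector survives, so $D_t\geq1$ for all $t$.

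\begin{definition}
We set
\[
\cS=\{C_t\geq1\text{ for all }t\},\qquad \cI=\{\text{no founder ever dies}\}.
\]
The configuration $\sigma$ is \emph{viable} if $c\geq2$, or if $c=1$ and the cooperator has wealth above $w_c$.
\end{definition}

If $\sigma$ is not viable, no cooperator can ever gain or reproduce. Then $\PP_\sigma(\cS)=0$ in both models, by Lemma \ref{lem:levy} below. We therefore consider viable configurations only.

\subsection{Almost sure extinction}

For a population of $c'$ cooperators and $k'$ defectors, put
\[
\gamma_C(c',k')=\frac vn\big((c'-1)\bR-k'\bS\big),\qquad
\gamma_D(c',k')=\frac vn\big(c'\bT-(k'-1)\bP\big).
\]
The ordering of the payoffs gives $\gamma_D>\gamma_C$.

\begin{thm}\label{thm:ext}
In the Spatial model, let $\sigma$ be viable. Then
\[
\PP_\sigma(\cS)=0\iff (K-k-1)\bR\leq\bS .
\]
More precisely, $(C_t,D_t)$ is almost surely eventually equal to a limit $(C_\infty,D_\infty)$, which is $(0,1)$ outside $\cS$. For $c',k'\geq1$, the limit equals $(c',k')$ with positive probability if and only if
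\begin{equation}\label{eq:final}
(c'-1)\bR>k'\bS\qquad\text{and}\qquad (c\vee c')+(k\vee k')\leq K .
\end{equation}
Almost surely, $Y^i_t/t$ tends to $\gamma_C(C_\infty,D_\infty)$ for each surviving cooperator, and to $\gamma_D(C_\infty,D_\infty)$ for each surviving defector.
\end{thm}

\begin{sketch}
After the last birth or death, each wealth is the sum of a linear function, a martingale and a bounded term. A cooperator can survive only if its wealth tends to infinity, which requires $\gamma_C>0$. Conversely, a population satisfying \eqref{eq:final} can be reached in finitely many transitions, with large wealths and no free place.
\end{sketch}

\subsection{Coexistence for all time}

\begin{thm}\label{thm:coex}
In the Spatial model, let $\sigma$ be viable. Then
\[
\PP_\sigma(\cI)>0\iff (K-k-1)\bR>k\bS .
\]
\end{thm}

When $K=c+k$ there are no births, and the condition reads $(c-1)\bR>k\bS$. This is the finite population form of the condition that \citet{G17} obtained for a linearized mean field model.

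\begin{cor}\label{cor:const}
In the Spatial model with $K\geq3$:
\begin{enumerate}
\item $\PP_\sigma(\cS)=0$ for all $\sigma$ with $k\geq1$ if and only if $(K-2)\bR\leq\bS$;
\item $\PP_\sigma(\cI)>0$ for all $\sigma$ with $c\geq2$ and $k\geq1$ if and only if $(K-2)\bS<\bR$.
\end{enumerate}
\end{cor}

The proof of Theorem \ref{thm:coex} prescribes all the births, so it gives a very small probability when $K$ is large. The true probability is much larger.

\begin{thm}\label{thm:quant}
Consider either model, and let $\kappa=\lceil w_0/\bS\rceil$. Fix a viable family of founders and all parameters except $K$. There is $a>0$, independent of $K\geq c+k$, such that
\begin{align*}
\PP_\sigma(\cI)&\geq a\,(\log K)^{-k/\kappa}&&\text{whenever }(K-k-1)\bR>k\bS,\\
\PP_\sigma(\cS)&\geq a\,(\log K)^{-1/\kappa}&&\text{whenever }(K-k-1)\bR>\bS .
\end{align*}
\end{thm}

We do not prove a matching upper bound.

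\begin{sketch}\leavevmode
\begin{enumerate}
\item With probability $\varepsilon^k$, the birth clocks of the defectors are silent for a time $b^{-1}\log(1/\varepsilon)$. This brings the proportion of defectors down to order $\varepsilon$.
\item A newborn cooperator needs $\kappa$ lost games to be ruined, so in a large population it dies with probability $O(\varepsilon^\kappa)$.
\item The places are filled in a time $O(\log K)$. If $\varepsilon^\kappa\log K$ is small, the cooperators keep their lead until then.
\item Soon afterwards everybody is rich, and then there are no more deaths.
\end{enumerate}
\end{sketch}

\section{Recycling model}\label{sec:recycling}

Now each death increases $U$ by one, so that $C_t+D_t+U_t=K$. The number of births is no longer bounded. Since children appear on their parent's site, repeated births can make cooperators meet more often than independent walkers do.

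Let $h(x,y)$ be the mean meeting time of two independent walks of rate $d$ started at $x$ and $y$, and let $H=\max h$. For fixed $m$, the number $H$ is proportional to $1/d$. For $z\geq0$ define
\[
\Gamma(z)=\min\Big\{nz,\ z+b\Big(Hz-\frac{nw_0}{v}\Big)^+\Big\}.
\]

\begin{thm}\label{thm:rec}
In the Recycling model, let $\sigma$ be viable.
\begin{enumerate}
\item[(a)] If $(K-2)\bR>\bS$ then $\PP_\sigma(\cS)>0$. If $(K-k-1)\bR>k\bS$ then $\PP_\sigma(\cI)>0$.
\item[(b)] If $\bT>(K-2)\bP$, both conditions in (a) are also necessary. Moreover, almost surely on $\cS$, there are then only finitely many births.
\item[(c)] If $\Gamma((K-2)\bR)<\bS$ then $\PP_\sigma(\cS)=0$. If $\Gamma((K-k-1)\bR)\leq k\bS$ then $\PP_\sigma(\cI)=0$.
\end{enumerate}
\end{thm}

\begin{remark}
Suppose that $(K-2)\bR vH\leq nw_0$, which holds for $m=1$ and for all large $d$. Then $\Gamma(z)=z$ for $z\leq(K-2)\bR$. So the conditions in (a) are again necessary, except possibly for $\cS$ on the line $\bS=(K-2)\bR$. For general parameters, (a) and (c) locate the thresholds only within the factor $\min(m^2,1+bH)$. We do not know whether the conditions in (a) are always necessary.
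\end{remark}

\section{Proofs on the Spatial Model}\label{sec:proofs}

We start with tools which are valid in both models. Let $\Delta=\max(\bS,2\bP,w_0)$. No transition decreases a wealth by more than $\Delta$.

\emph{Forcing.} Start with at most $N$ individuals and prescribe a sequence of at most $r$ possible transitions. Each has rate at least $\min(d/4,v/2,b)$, and the total rate stays below $(d+v+b)(N+r)^2$. So the next transitions are the prescribed ones with a probability bounded below in terms of $N$, $r$ and the rates only. We say that we \emph{force} them.

\emph{Drift.} The drift of a process that changes only at transitions is the sum, over all possible transitions, of the rate times the increment. By Dynkin's formula, the process minus the integral of its drift is a martingale. Integrability holds below because the total rate is bounded for fixed $K$, and wealths have bounded jumps.

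Let $W_t$ be the largest wealth of a living cooperator, with $W_t=0$ if there is none.

\begin{lem}\label{lem:levy}
Almost surely, $W_t\to\infty$ on $\cS$, and the wealth of every cooperator that never dies tends to infinity.
\end{lem}

\begin{proof}
Fix an integer $y$. If $W_t\leq y$, we can force a defector to visit each cooperator and ruin it in at most $\lceil y/\bS\rceil$ games. So the conditional probability of $\cS$ given the past at time $t$ is at most $1-p$, for some $p=p(y)>0$. By L\'evy's zero-one law, this conditional probability tends to $1$ on $\cS$ as $t\to\infty$ along the rationals. As $W$ is a right-continuous step function, on $\cS$ we have $W_t>y$ for all large $t$. The same argument applies to the survival of any one cooperator.
\end{proof}

\begin{lem}\label{lem:lund}
Let $V$ have bounded jumps and bounded jump rate, and drift at least $\gamma$ until a stopping time $\tau$. For $\gamma'<\gamma$ there is $\theta>0$, depending only on these bounds and on $\gamma-\gamma'$, such that
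\[
\PP\big(\exists t\leq\tau:\ V_t\leq V_0+\gamma't-y\big)\leq e^{-\theta y}\qquad(y>0).
\]
In particular $\liminf V_t/t\geq\gamma$ almost surely on $\{\tau=\infty\}$.
\end{lem}

\begin{proof}
We have $e^{-z}\leq1-z+z^2$ for $|z|\leq1$. So for small $\theta$ the process $\exp(-\theta(V_t-V_0-\gamma't))$, stopped at $\tau$, is a supermartingale. Apply the maximal inequality.
\end{proof}

Let $\mathcal L$ be the generator of two independent walks, and let $h,H$ be as in Section \ref{sec:recycling}. Off the diagonal, $\mathcal Lh=-1$. The sum of $\mathcal Lh$ over all pairs of sites is zero, so by translation invariance $\mathcal Lh=n-1$ on the diagonal. Hence $g=\frac vn(H-h)$ satisfies
\begin{equation}\label{eq:poisson}
0\leq g\leq G:=\frac{vH}{n},\qquad v\one_{x=y}+\mathcal Lg(x,y)=\frac vn .
\end{equation}

The \emph{ghost system} started from a configuration uses the same walks, coins and game clocks. It has no births, and its individuals keep playing whatever their wealth. It agrees with the true system until the first birth or death.

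\begin{prop}\label{prop:frozen}
The following hold in both models.
\begin{enumerate}
\item[(i)] Let $k'\geq1$ and $(c'-1)\bR>k'\bS$. There is $y$ with the following property. From any configuration with $c'$ cooperators, $k'$ defectors, no free place and all wealths at least $y$, with probability at least $1/2$ nobody ever dies.
\item[(ii)] Almost surely on the event that there are finitely many births, $(C_t,D_t)$ is eventually constant, and its limit is $(0,1)$ or satisfies $(C_\infty-1)\bR>D_\infty\bS$. The wealths of the survivors then grow as stated in Theorem \ref{thm:ext}.
\end{enumerate}
\end{prop}

\begin{proof}
Consider a ghost system with $c'$ cooperators and $k'$ defectors. Let $\pi_{ij}\in\{\bR,-\bS,\bT,-\bP\}$ be the mean payoff of $i$ against $j$, and put
\[
V^i=Y^i+\sum_{j\neq i}\pi_{ij}\,g(X^i,X^j).
\]
The difference $V^i-Y^i$ is bounded. By \eqref{eq:poisson}, $V^i$ has the constant drift $\frac vn\sum_{j\neq i}\pi_{ij}$, which is $\gamma_C(c',k')$ or $\gamma_D(c',k')$ according to the strategy of $i$. Lemma \ref{lem:lund}, applied to $V^i$ and $-V^i$, shows that $Y^i_t/t$ tends to this drift.

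(i) Here $\gamma_D>\gamma_C>0$. Apply Lemma \ref{lem:lund} with $\gamma'=0$ and take a union bound. For large $y$, all ghost wealths stay positive with probability at least $1/2$. Since no place is free, the two systems then agree forever.

(ii) Finitely many births imply finitely many deaths. So the true system agrees, from some integer time $s$ on, with the ghost system started at time $s$. There are countably many choices of $s$, so the growth rates follow. If $C_\infty=0$, survival of the defectors requires $\gamma_D\geq0$, that is, $D_\infty=1$.

If $C_\infty\geq1$, then $V^i_t\to\infty$ for a surviving cooperator $i$, by Lemma \ref{lem:levy}. In a ghost system with $\gamma_C\leq0$ this has probability zero. Indeed, for every integer $y$, the process $V^i$ stopped on going below $-y$ is a supermartingale bounded below, and so has a finite limit. Hence $\gamma_C(C_\infty,D_\infty)>0$.
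\end{proof}

\subsection{Almost sure extinction}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
There are at most $K-c-k$ births, so Proposition \ref{prop:frozen}(ii) applies. At least $c\vee C_\infty$ cooperators and $k\vee D_\infty$ defectors have lived, each with its own place. This proves that \eqref{eq:final} is necessary.

Suppose that \eqref{eq:final} holds, so that $c'\geq2$. We force the following transitions.
\begin{enumerate}
\item All individuals move to one site. If $c=1$, the cooperator gives birth. This is possible because $\sigma$ is viable and $K\geq k+2$.
\item Two cooperators can now become as rich as we wish by playing together. They can then make any other individual as rich as we wish, without dying. We use this to produce $(k'-k)^+$ defectors and to fill all remaining places with cooperators. There are then $k\vee k'$ defectors and $K-(k\vee k')\geq c'$ cooperators.
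\item We select $c'$ cooperators and $k'$ defectors. Each other individual loses games against a selected defector until it dies.
\item All remaining wealths are raised above the level $y$ of Proposition \ref{prop:frozen}(i).
\end{enumerate}
No place is free, so with probability at least $1/2$ nobody dies afterwards. Thus \eqref{eq:final} is sufficient.

Finally, \eqref{eq:final} implies $c'\leq K-k$, and hence $(K-k-1)\bR>\bS$. Conversely, under this inequality $(c',k')=(K-k,1)$ satisfies \eqref{eq:final}.
\end{proof}

\subsection{Coexistence for all time}\label{sec:coexproof}

\begin{proof}[Proof of Theorem \ref{thm:coex}]
On $\cI$ we have $1\leq C_\infty\leq K-k$ and $D_\infty\geq k$, so the condition is necessary by \eqref{eq:final}. If it holds, use the construction above with $(c',k')=(K-k,k)$. Its third step is empty, so with positive probability nobody ever dies.
\end{proof}

The two models agree until the first death. So this also proves sufficiency in the Recycling model.

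\begin{proof}[Proof of Corollary \ref{cor:const}]
The condition of Theorem \ref{thm:ext} is most restrictive for $k=1$. When $c\geq2$, that of Theorem \ref{thm:coex} is most restrictive for $k=K-2$. Both values occur with $c=2$.
\end{proof}

\subsection{Probability of coexistence}

This subsection applies to both models. The letters $A$ and $\alpha$ denote positive constants which may change from line to line. They do not depend on $K$, nor on the integer $M$ introduced below.

A \emph{gain} of an individual is a game against a cooperator. It brings at least $\bR$. A \emph{loss} is a game or a birth which decreases its wealth.

\begin{lem}\label{lem:newborn}
There is $\bar q>0$, independent of $K$, with the following property. Suppose that, while it is alive and until a stopping time $\tau$, an individual has gain rate at least $r$, and loss rate at most $q$ times its gain rate, where $q\leq\bar q$. Let $Y$ be its wealth. Then:
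\begin{enumerate}
\item[(i)] during this period $e^{-Y}$ has drift at most $-\alpha re^{-Y}$, and the mean time spent with $Y\leq w_c$ is at most $A/r$;
\item[(ii)] it dies by time $\tau$ with probability at most $Aq$;
\item[(iii)] if it is a cooperator with initial wealth $w_0$, this probability is at most $A(q^\kappa+1/r)$.
\end{enumerate}
In (i), a fatal loss is counted with the resulting value $e^{-Y}\geq1$.
\end{lem}

\begin{proof}
The drift of $e^{-Y}$ is at most the gain rate times $e^{-Y}(e^{-\bR}-1+qe^\Delta)$. This gives the first claim if $\bar q$ is small. By Dynkin's formula, the integral of $\alpha re^{-Y}$ over the period has mean at most $1$, which gives the second.

Call gains and losses \emph{steps}. Given the past up to a step, the probability that the next step occurs by time $\tau$ and is a loss is at most $q$. The probability that it occurs by time $\tau$ and is a birth is at most $b/r$. If the individual dies at its $j$th loss, it has had fewer than $j\Delta/\bR$ gains. So there are $j$ losses among its first $\lfloor\beta j\rfloor$ steps, where $\beta=1+\Delta/\bR$. By a union bound over their indices, this happens by time $\tau$ with probability at most $(2^\beta q)^j$. Take $\bar q\leq2^{-\beta-1}$ and sum over $j\geq1$ to get (ii).

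In (iii), the terms $j\geq\kappa$ sum to at most $Aq^\kappa$. Since $(\kappa-1)\bS<w_0$, a death with $j<\kappa$ requires a birth among the first $\lfloor\beta\kappa\rfloor$ steps. This has probability at most $\beta\kappa b/r$.
\end{proof}

\begin{lem}\label{lem:large}
There are $\varepsilon>0$ and $N_0$, independent of $K$, with the following property. Start with $N\geq N_0$ cooperators, at most $\varepsilon N$ defectors, no free place and all wealths at least $N$. Then with probability at least $1/2$ nobody ever dies.
\end{lem}

\begin{proof}
It suffices to show that all ghost wealths stay positive with probability at least $1/2$. Fix an individual $i$ and condition on its trajectory. The transition probabilities of the walk over times in $[1/2,1]$ are bounded below by some $p_0>0$. So in a unit time interval, given the past, any other individual spends a mean time at least $p_0/2$ on the site of $i$. By concavity, it plays with $i$ during this interval with probability at least $p=(1-e^{-v})p_0/2$. These events are conditionally independent for different individuals.

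Thus the number of gains of $i$ up to an integer time $s$ dominates a binomial variable with parameters $(N-1)s$ and $p$. The number of its losses up to time $s+1$ is at most the number of rings of its game clocks with defectors. This number is Poisson with mean at most $v\varepsilon N(s+1)$, and is independent of the gains. By the exponential Markov inequality, the wealth of $i$ is nonpositive at some time in $[s,s+1]$ with probability at most
\[
\exp\big(-N-p(1-e^{-\bR})(N-1)s+e^\Delta v\varepsilon N(s+1)\big)\leq e^{-\alpha N(s+1)},
\]
provided $\varepsilon\leq 1$ is small and $N\geq2$. Sum over $s\geq0$ and over the at most $2N$ individuals, and take $N_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
We can force the deaths of $k-1$ defectors at a cost independent of $K$. This leaves one defector, and $K-k+1$ or $K$ places according to the model. So the second bound follows from the first. By Section \ref{sec:coexproof}, $\PP_\sigma(\cI)>0$ for each $K$ in question, so it suffices to treat large $K$.

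\medskip
\emph{1. Delaying the defectors.} Let $M$ be a large integer, to be chosen independently of $K$. As in the proof of Theorem \ref{thm:ext}, we force, without any death, a configuration with $k$ defectors and exactly $M$ cooperators on each site. The probability of this is bounded below independently of $K$. We restart time there.

Define $t_0$ by $e^{\kappa bt_0}=\log K$. The birth clocks of the $k$ defectors are silent on $[0,t_0]$ with probability
\[
e^{-kbt_0}=(\log K)^{-k/\kappa}.
\]
Let $\QQ$ be the law conditioned on this event. Under $\QQ$, defectors do not give birth before $t_0$ and the rules are otherwise unchanged. We shall show that $\QQ(\cI)\geq1/4$. From now on, expectations are taken under $\QQ$.

\medskip
\emph{2. The period of regular growth.} Let $C_t(x)$ be the number of cooperators at site $x$, and put
\[
L_t=\int_0^t\one_{U_s>0}\,ds,\qquad \lambda_t=Me^{bL_t},\qquad \zeta=\inf\{t:U_t=0\}.
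\]
Let $\tau$ be the first time at which one of the following fails:
\begin{align}
&|C_t(x)/\lambda_t-1|<1/2\quad\text{for all }x,\label{eq:A}\\
&D_t<10k\,e^{b(L_t-t_0)^+},\label{eq:B}\\
&U_t>0\quad\text{or}\quad t>t_0.\label{eq:C}
\end{align}
For $t<\tau$, \eqref{eq:A} and $C_t\leq K$ give $bL_t\leq\log K$. Hence $\tau^*=\tau\wedge(\zeta+\sqrt M)$ is bounded.

Before $\tau$, every individual has gain rate at least $v(\lambda_t/2-1)\geq v\lambda_t/4$ and loss rate at most $vD_t+b$. Moreover
\begin{equation}\label{eq:ratio}
\frac{D_t}{\lambda_t}\leq\frac{10k}{M}\,e^{-b(L_t\wedge t_0)} .
\end{equation}
Since $L$ is nondecreasing, for large $M$ Lemma \ref{lem:newborn} applies from any stopping time $s<\tau$, with
\begin{equation}\label{eq:rq}
r_s=\frac{v\lambda_s}{4},\qquad q_s=\frac AM\,e^{-b(L_s\wedge t_0)} .
\end{equation}
In particular,
\begin{equation}\label{eq:founders}
\QQ(\text{a founder dies by time }\tau)\leq A/M .
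\end{equation}

\medskip
\emph{3. Regular growth lasts until after the places are filled.} We claim that
\begin{equation}\label{eq:tau}
\QQ\big(\tau\leq\zeta+\sqrt M\big)\leq\frac{(nM+k)(\log K)^{1/\kappa}}{K}+\frac1{10}+\frac{A}{\sqrt M}.
\end{equation}
The number of individuals that have lived by time $t_0$ is dominated by a Yule process of mean $(nM+k)e^{bt_0}$. It must reach $K$ for \eqref{eq:C} to fail. This gives the first term.

For $t\leq\tau$, \eqref{eq:C} gives $(L_t-t_0)^+=\int_0^t\one_{s>t_0,\,U_s>0}\,ds$. So $D_te^{-b(L_t-t_0)^+}$, stopped at $\tau$, is a nonnegative supermartingale starting from $k$. Thus \eqref{eq:B} fails at $\tau$ with probability at most $1/10$.

It remains to treat \eqref{eq:A}. Let $I_t(x)$ be the number of cooperators at $x$ with wealth at most $w_c$. Let $E_t(x)$ count the deaths of cooperators at $x$ up to time $t$. Put
\[
Z_t(x)=\frac{C_t(x)}{\lambda_t}-1,\qquad
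J_t(x)=\int_0^t\frac{bI_s(x)\,dL_s+dE_s(x)}{\lambda_s}.
\]
Cooperators are born at $x$ at rate $b(C_t(x)-I_t(x))\one_{U_t>0}$. If $\Lambda$ is the generator of one walk, a symmetric matrix, we therefore have
\[
Z_t=\int_0^t\Lambda Z_s\,ds+B_t,\qquad B=\mathcal M-J .
\]
Here $\mathcal M(x)$ is the martingale obtained by compensating the jumps of $Z(x)$ due to moves and births. Solving this linear equation gives
\[
Z_t=B_t+\int_0^t\Lambda e^{(t-s)\Lambda}B_s\,ds.
\]
The eigenvalues of $\Lambda$ are nonpositive, so $\int_0^\infty\|\Lambda e^{s\Lambda}\|\,ds<\infty$. Hence
\begin{equation}\label{eq:duhamel}
\sup_{t\leq\tau^*}\|Z_t\|_\infty\leq A\sup_{t\leq\tau^*}\|\mathcal M_t\|_\infty+A\sum_xJ_{\tau^*}(x).
\end{equation}

Before $\tau$, the jumps of $\mathcal M(x)$ have size $1/\lambda_t$ and rate at most $(d+b)C_t\leq A\lambda_t$. Also $\lambda_t=Me^{bt}$ before $\zeta$, and $\lambda_t\geq M$ afterwards. By Doob's inequality,
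\begin{equation}\label{eq:mart}
\E\sup_{t\leq\tau^*}\|\mathcal M_t\|_\infty^2\leq A\,\E\int_0^{\tau^*}\frac{dt}{\lambda_t}\leq\frac{A(b^{-1}+\sqrt M)}{M}\leq\frac{A}{\sqrt M}.
\end{equation}

Next split $\sum_xJ_{\tau^*}(x)$ among the cooperators. By Lemma \ref{lem:newborn}(i) and (ii), each of the $nM$ cooperators present at time $0$ contributes at most $A/M^2$ in mean. By (i) and (iii), one born at time $s$ contributes at most $A\lambda_s^{-1}(q_s^\kappa+\lambda_s^{-1})$ in conditional mean. Before $\tau$, such births have rate at most $A\lambda_s\one_{U_s>0}$. With \eqref{eq:rq}, we obtain
\begin{align}
\E\sum_xJ_{\tau^*}(x)&\leq\frac AM+A\,\E\int_0^{\tau^*}(q_s^\kappa+\lambda_s^{-1})\,dL_s\notag\\
&\leq\frac AM+\frac AM\int_0^{(\log K)/b}\big(e^{-\kappa b(l\wedge t_0)}+e^{-bl}\big)\,dl\ \leq\ \frac AM.\label{eq:loss}
\end{align}
The last inequality uses $e^{-\kappa bt_0}\log K=1$. By \eqref{eq:duhamel}, \eqref{eq:mart} and \eqref{eq:loss}, condition \eqref{eq:A} fails by time $\tau^*$ with probability at most $A/\sqrt M$. This proves \eqref{eq:tau}.

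\medskip
\emph{4. Everybody becomes rich.} Condition on the past at time $\zeta$, on the event $\{\zeta<\tau\}$. Then $\zeta>t_0$, so the original rules apply from now on. Let $N=C_\zeta+D_\zeta$. In both models $C_t\leq N$ for all $t\geq\zeta$. For large $M$, \eqref{eq:A} and \eqref{eq:ratio} give $N\leq2n\lambda_\zeta$. Define
\[
F_t=\sum_{i\text{ alive}}e^{-Y^i_t},\qquad \Psi_t=F_t+U_t .
\]
We bound the drift of $\Psi$ on $[\zeta,\tau)$. By Lemma \ref{lem:newborn}(i), changes of wealth contribute at most $-\alpha\lambda_tF_t$. At a death, a term which was counted as at least $1$ is replaced by $0$ or $1$, according to the model. This can only lower $\Psi$. Apart from the parent's loss, which is already counted, a birth changes $\Psi$ by $e^{-w_0}-1$. At least $\lambda_t/2-e^{w_c}F_t$ individuals have wealth above $w_c$. So the drift is at most
\[
-\alpha\lambda_tF_t-b(1-e^{-w_0})\big(\lambda_t/2-e^{w_c}F_t\big)\one_{U_t>0}.
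\]
For large $M$ this is at most $-\alpha N(F_t+\one_{U_t>0})$ with a new $\alpha$, and hence at most $-\alpha N(\Psi_t\wedge1)$.

Let $\rho=\inf\{t\geq\zeta:\Psi_t\leq e^{-N}\}$. Put $\varphi(z)=\log z$ for $0<z\leq1$ and $\varphi(z)=z-1$ for $z\geq1$. This function is concave, and $\varphi'(z)=1/(z\wedge1)$. On $[\zeta,\rho\wedge\tau)$, the drift of $\varphi(\Psi_t+e^{-N})$ is therefore at most
\[
-\alpha N\,\frac{\Psi_t\wedge1}{(\Psi_t+e^{-N})\wedge1}\leq-\frac{\alpha N}2 .
\]
This process is at most $N$ at time $\zeta$, and is always at least $-N$. So the conditional mean of $(\rho\wedge\tau)-\zeta$ is at most $4/\alpha$. By Markov's inequality,
\begin{equation}\label{eq:rho}
\QQ\big(\rho\wedge\tau>\zeta+\sqrt M\big)\leq A/\sqrt M .
\end{equation}

\medskip
\emph{5. Conclusion.} Choose $M$ large, and then $K$ large. By \eqref{eq:founders}, \eqref{eq:tau} and \eqref{eq:rho}, with probability at least $1/2$ we have $\zeta\leq\rho<\tau$ and all founders are alive at time $\rho$. At that time $\Psi_\rho\leq e^{-N}$. So no place is free, and all wealths are at least $N\geq C_\rho$. By \eqref{eq:A} and \eqref{eq:ratio}, $C_\rho\geq M/2$ and $D_\rho\leq20kC_\rho/M$. For large $M$, Lemma \ref{lem:large} and the strong Markov property give $\QQ(\cI)\geq1/4$.
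\end{proof}

\section{Proofs on the Recycling model}\label{sec:proofsrec}

\subsection{Proof of Theorem \ref{thm:rec}(a) and (b)}

The claim about $\cI$ in (a) was proved in Section \ref{sec:coexproof}. For the claim about $\cS$, force the deaths of all defectors but one, and apply the claim about $\cI$ with $k=1$.

For (b), we show that defectors stop dying when a rich cooperator is always present. Let $\gamma=\frac vn(\bT-(K-2)\bP)>0$, and choose $\ell>\Delta$ so large that
\[
\bT G\Delta(vK^2+bK)/\ell\leq\gamma/2 .
\]
Start from any configuration with a defector and with $W_0\geq\ell$. Let $\tau=\inf\{t:W_t<\ell\}$. Let $\tau'$ be the minimum of $\tau$ and the time of the first birth or death of a defector.

\medskip
\emph{1. Defectors gain until $\tau'$.} Mark a richest cooperator. Whenever the marked cooperator dies, transfer the mark to a richest one. Since $\ell>\Delta$, up to time $\tau$ each newly marked cooperator has wealth at least $\ell$. Let $\eta_t$ be the position of the mark, $O_t$ the number of transfers, and $\Pi_t$ the total number of games and births up to time $t$. Each transfer requires at least $\ell/\Delta$ losses of the marked cooperator, so $O_t\leq\Delta\Pi_t/\ell$.

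For an initial defector $j$, let $\widehat Y^j$ be its initial wealth plus its game payoffs. It equals $Y^j$ before $\tau'$. For $t\leq\tau'$ put
\[
V^j_t=\widehat Y^j_t+\bT g(X^j_t,\eta_t)-\bP\sum_{l\neq j}g(X^j_t,X^l_t)+\bT G\Big(O_t-\frac{\Delta\Pi_t}{\ell}\Big).
\]
The sum is over the other initial defectors, of which there are at most $K-2$. By \eqref{eq:poisson}, payoffs and moves contribute at least $\gamma$ to the drift. A transfer cannot decrease $\bT g(X^j,\eta)+\bT GO$. The term in $\Pi$ contributes at least $-\gamma/2$. So $V^j$ has drift at least $\gamma/2$. Also $\widehat Y^j_t\geq V^j_t-\bT G$ and $V^j_0\geq Y^j_0-K\bP G$. Lemma \ref{lem:lund} gives two facts.
\begin{itemize}
\item On $\{\tau'=\infty\}$, the wealth of every defector tends to infinity almost surely.
\item There is $y$ such that, if all defectors start with wealth at least $y$, then with probability at least $1/2$ none dies up to time $\tau'$.
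\end{itemize}

\medskip
\emph{2. Finitely many defectors die before $\tau$.} Force each defector to play $\lceil y/\bT\rceil$ games, each time after moving to a currently richest cooperator, and stop if $\tau$ occurs. This takes a bounded number of transitions, and no defector is born or dies. By Step 1, there is thus $p>0$, independent of the configuration, such that with probability at least $p$ no defector dies up to time $\tau'$.

Restart this argument at each birth of a defector. Fewer than $K$ such births can occur before a defector dies. So, with probability at least $p^K$, no defector dies before $\tau$. Restarting at each death of a defector, we see that the number of these deaths before $\tau$ has a geometric tail.

\medskip
\emph{3. Conclusion.} Apply Steps 1 and 2 from every integer time at which $W\geq\ell$. By Lemma \ref{lem:levy}, on $\cS$ we have $W_t\geq\ell$ for all large $t$. So on $\cS$ finitely many defectors die, and hence finitely many are born. By Step 1, the wealths of the remaining ones tend to infinity. Eventually, therefore, defectors are born at rate at least $b\one_{U_t>0}$.

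By L\'evy's extension of the Borel--Cantelli lemma, a counting process almost surely stays bounded exactly when the integral of its rate is finite. So $\int_0^\infty\one_{U_t>0}\,dt<\infty$ on $\cS$. The total birth rate is at most $bK\one_{U_t>0}$, so the total number of births is finite on $\cS$.

Proposition \ref{prop:frozen}(ii) now gives $(K-D_\infty-1)\bR>D_\infty\bS$ almost surely on $\cS$. Since $D_\infty\geq1$ always, and $D_\infty\geq k$ on $\cI\subset\cS$, both conditions are necessary. \qed

\subsection{Proof of Theorem \ref{thm:rec}(c)}

This time we mark defectors. For the claim about $\cI$, mark the $k$ founding defectors, and stop at the first death of a founder. For the claim about $\cS$, mark one defector, and whenever the marked defector dies, pass the mark to its opponent. The opponent is a defector on the same site, so the transfer does not move the mark.

In both cases we have $j$ marks, with $j=k$ or $j=1$. They are carried by distinct living defectors, and their positions $\xi^1,\dots,\xi^j$ move as random walks of rate $d$. Put $z=(K-j-1)\bR$. For a living cooperator $i$ and $\delta\in\{0,1\}$, define
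\[
V^i=Y^i+\delta\bR\sum_{l\neq i}g(X^i,X^l)-\bS\sum_{r=1}^jg(X^i,\xi^r),
\]
where $l$ runs over the other living cooperators. There are at most $K-j-1$ of them. The difference $V^i-Y^i$ is bounded.

Suppose that $Y^i>y_0:=w_c\vee\bS$. Then $i$ can give birth whenever a place is free, and cannot die at the next transition. If $\delta=0$, \eqref{eq:poisson} shows that the drift of $V^i$ is at most $vz-\frac vnj\bS$. If $\delta=1$, there are three contributions.
\begin{itemize}
\item Payoffs and moves contribute at most $\frac vn(z-j\bS)$.
\item The death of another cooperator removes a nonnegative term.
\item Births need a free place, and then $C\leq K-j-1$. Each birth of a cooperator adds at most $\bR G$, and $i$ itself pays $w_0$ at rate $b$. So births contribute at most $b(zG-w_0)^+$.
\end{itemize}
Recall that $G=vH/n$. With the better choice of $\delta$, the drift of $V^i$ on $\{Y^i>y_0\}$ is at most
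\begin{equation}\label{eq:negdrift}
\frac vn\big(\Gamma(z)-j\bS\big).
\end{equation}

Let $j=k$ and $\Gamma(z)\leq k\bS$, and let $i$ be a founding cooperator. Start $V^i$ at any integer time at which all founders are alive, and stop it when $Y^i\leq y_0$ or a founder dies. This is a supermartingale bounded below, so it has a finite limit. Hence $\PP_\sigma(\cI,\ Y^i_t\to\infty)=0$. Lemma \ref{lem:levy} gives $\PP_\sigma(\cI)=0$.

Let $j=1$ and $\Gamma(z)<\bS$. We use an exponential drift argument in the style of \citet{Hajek}. Put $\Phi_t=\sum_ie^{\theta V^i_t}$, where the sum is over living cooperators. Jumps and rates are bounded, and \eqref{eq:negdrift} is negative. So for small $\theta>0$ there is $\alpha_1>0$ such that each term with $Y^i>y_0$ has drift at most $-\alpha_1e^{\theta V^i}$. The other terms, and the terms created at births, are bounded and make a bounded contribution to the drift. Thus $\Phi$ has drift at most $A_1-\alpha_1\Phi$ for some constant $A_1$, and $\sup_t\E\Phi_t<\infty$. By Fatou's lemma, $\liminf W_t<\infty$ almost surely. Lemma \ref{lem:levy} gives $\PP_\sigma(\cS)=0$. \qed

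\end{document}
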